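\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rc}{R^*_{\mathrm{cont}}}
\newcommand{\Rd}{R^*_{\mathrm{disc}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Planning Against Low-Dimensional Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

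\begin{abstract}
A player who knows how its opponent learns can steer that opponent, but finding the best way to do so is hard. Overman recently showed that planning against Replicator Dynamics is NP-hard even in rank-one games. He suggested that the dimension $d$ of the learner's steerable state may be a better guide to tractability than rank, and he left open even the case of three learner actions.

We classify the problem by $d$. For every fixed $d$, we give a fully polynomial-time approximation scheme for the optimal reward per round. It applies to all bimatrix games, needs no controllability or conditioning assumption, and runs in time polylogarithmic in the horizon. For $d\le1$, the dependence on the accuracy can also be made polylogarithmic. For $d=2$ such accuracy is NP-hard to attain, even when the learner has three actions and the game is zero-sum outside one column. Finally, with $d$ or the number of optimizer actions as the parameter, it is W[1]-hard to distinguish reward $(1-\eps)T$ from reward $\eps T$ in rank-one games. Both lower bounds also hold against Multiplicative Weights Update.
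\end{abstract}

\section{Introduction}

When one player in a repeated game runs a known learning algorithm, the other faces a control problem. Each action earns a reward now and also changes what the learner will do later. Deng, Schneider, and Sivan \cite{DSS} formulated this problem for general bimatrix games and asked how to solve it.

We consider the finite-horizon version studied by Assos, Dagan, and Daskalakis \cite{ADD}. An \emph{optimizer} with $n$ actions and payoff matrix $A$ plays for time $T$ against a \emph{learner} with $m$ actions and payoff matrix $B$. The learner runs Replicator Dynamics or its discrete counterpart, Multiplicative Weights Update (MWU). In continuous time, zero-sum games reduce to convex optimization \cite{ADD}. General games are hard \cite{ADR}, and Overman \cite{Overman} showed that hardness begins at $\rank(A+B)=1$.

Overman therefore proposed a different parameter, the \emph{effective dimension}
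\[
 d=\rank(BP),\qquad P=I_m-\tfrac1m\one\one^\top .
\]
It counts the directions in which the optimizer can move the learner's log-odds, and it satisfies $d\le\min\{n,m-1\}$. He asked whether the rank-one problem is fixed-parameter tractable in $m$ or $d$, and whether three learner actions admit a polynomial-time algorithm. Assos, Dagan, and Rajaraman \cite{ADR} had asked a related question about MWU: can one plan in time $\poly(n,m,T)\,e^{O(\min\{n,m\})}$?

Small dimension does not by itself give a polynomial-time algorithm. Dynamic programming on a grid uses $T^{\Theta(d)}$ states, which is exponential in the length of $T$. The grid cannot simply be coarsened, because the learner reacts to small differences between large cumulative payoffs, and the optimizer may have no action that undoes a rounding error.

\subsection{Our contributions}

We answer these questions with the following classification.

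\begin{theorem}[Informal]
Let payoffs lie in $[-1,1]$, let the learner start from the uniform state, and let $T$ be written in binary.
\begin{enumerate}
\item For every fixed $d$, the optimal reward and a strategy achieving it can be computed to within $\eps T$ in time polynomial in the input length and $1/\eps$.
\item If $d\le1$, the optimal reward can be computed to within $\eps$ in time polynomial in the input length and $\log(1/\eps)$.
\item For rank-one games with three learner actions, approximation within $T^{1-c}$ is NP-hard for every $c>0$.
\item Unless $\mathsf{FPT}=\mathsf{W}[1]$, no algorithm running in time $f(n)\poly(m,T)$ distinguishes reward $(1-\eps)T$ from reward $\eps T$, even in rank-one games.
\end{enumerate}
\end{theorem}

The first item is our main algorithmic result (Theorem~\ref{thm:fptas}). It allows any rank and any number of actions, and it covers every game in which either player has a bounded number of actions. The third item (Theorem~\ref{thm:three}) strengthens the hardness of dynamic planning in \cite{Overman} from $\Theta(n^2)$ learner actions in the worst case to three. By the second item (Theorem~\ref{thm:one}), three is the exact threshold. The fourth (Theorem~\ref{thm:w1}) shows that the exponent of our algorithm must grow with $d$, even for constant $\eps$ and polynomial $T$. It also raises the rank-one hardness gap from $1/10$ to nearly $T$, and it answers the question of \cite{ADR} negatively with any computable function in place of the exponential.

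\subsection{Related work}

\paragraph{Hardness of planning.}
Braverman, Mao, Schneider, and Weinberg \cite{BMSW} and Deng et al.\ \cite{DSS} showed that standard learners can be exploited. Assos et al.\ \cite{ADR} proved a hardness gap linear in $T$ against MWU. Su and Vlatakis-Gkaragkounis \cite{SV} extended it to mixed outputs and other mean-based learners. The closest work is \cite{Overman}, whose hardness theorem, unlike ours, also covers constant strategies. In all three reductions the number of actions of both players grows polynomially with the source instance. We borrow two ideas from \cite{Overman}: opposite logits near the uniform state produce quadratic terms, and the path-dependent reward of a rank-one game is a circulation.

\paragraph{Algorithms and controllability.}
Known algorithms use special structure, such as zero-sum payoffs \cite{ADD,GM}, a two-action learner with sign conditions \cite{Overman}, or local controllability with convex losses \cite{BPR}. The control formulation in \cite{DSS} assumes that the optimizer can move the state in every direction. Zhang, Du, and Dong \cite{ZDD} study when a learner can be steered to any target. We need no such property.

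\paragraph{Geometric techniques.}
Geometrically spaced grids are standard for weighted shortest paths; see \cite{ADMS}. We combine them with halving of paths as in Savitch's theorem, with maximum-volume bases \cite{AK}, and with Fourier--Motzkin elimination along generic directions, in the spirit of Lipschitz cell decompositions \cite{Valette}. Encoding \textsc{Partition} by convex maximization goes back to Sahni \cite{Sahni}, and encoding it by a budget on a planar path appears in \cite{AMP}. Our parameterized bound starts from Lin's theorem on approximating cliques \cite{Lin}.

\section{Model and preliminaries}

A strategy is a measurable map $x:[0,T]\to\Delta_n$, with cumulative play $z(t)=\int_0^t x$. With learning rate $\eta>0$, the learner plays $y(t)=\softmax(\eta B^\top z(t))$, where $\softmax(h)_j=e^{h_j}/\sum_k e^{h_k}$. The optimal reward is
\[
 \Rc=\sup_x\int_0^T x(t)^\top Ay(t)\dd t .
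\]
For integer $T$, let $\Rd$ be the optimum against MWU, where both players update only at integer times. Our statements about $\Rd$ hold whether the optimizer uses pure or mixed actions. All inputs are rational and written in binary. Notation introduced inside a later section is local to that section.

A \emph{logit difference} is a functional $q(h)=h_j-h_k$. Softmax is stable under both absolute and relative errors in these differences.

\begin{lemma}[Stability of softmax]\label{lem:soft}
Let $y=\softmax(h)$ and $y'=\softmax(h+e)$.
\begin{enumerate}
\item[(a)] $\|y'-y\|_1\le\max_q|q(e)|$.
\item[(b)] If $\delta\le\frac12$ and $|q(e)|\le\delta(|q(h)|+1)$ for all $q$, then $\|y'-y\|_1\le4m\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of softmax in direction $e$ has $\ell_1$ norm $\sum_jy_j|e_j-y^\top e|$, which gives (a). For (b), measure all logits relative to a coordinate maximizing $h$. A weight $\exp(-g)$, with $g\ge0$, changes by at most $\delta(g+1)\exp((1-g)/2)\le2\delta$. The original weights sum to at least one, so normalization at most doubles the total error.
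\end{proof}

\begin{lemma}[Discrete time]\label{lem:disc}
If $|A_{ij}|\le1$ and $b=\max|B_{ij}-B_{ik}|$, then $|\Rd-\Rc|\le9n(1+\eta bT)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:soft}(a), $y$ is $\eta b$-Lipschitz in $z$ for the $\ell_1$ norms. Viewing a discrete strategy as a continuous one therefore changes its reward by at most $\eta bT$.

Conversely, given a continuous strategy with cumulative play $z$, construct pure cumulative play $z'$ by choosing in round $t+1$ an action maximizing $z_i(t+1)-z'_i(t)$. This maximum is positive, so $z'_i-z_i\le1$ at integer times. Hence $\|z'-z\|_1\le4n$ at all times. The difference of the continuous rewards is
\[
 \int(\dot z-\dot z')^\top Ay+\int\dot z'^\top A(y-y').
\]
Integration by parts bounds the first term by $4n(1+\eta bT)$. The second is at most $4n\eta bT$.
\end{proof}

Both reductions use the following form of the rank-one problem. A \emph{unit instance} consists of $H\in\mathbb Q^{n\times m}$, $c\in\mathbb Q^n$, and nonzero $u\in\mathbb Q^n$, $v\in\mathbb Q^m$. Its value is
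\[
 J^*=\sup_x\int_0^1\Bigl[c^\top x+(u^\top x)\,v^\top\softmax(H^\top z)\Bigr]\dd t .
\]
For the hardness results, fix a constant $\alpha\in[0,1)$ and any polynomial-time computable rational learning rate $\eta=\eta(T)\in[T^{-\alpha},1]$. This includes $\eta=1$ and $\eta=\Theta(T^{-1/2})$.

\begin{lemma}[Realizing a unit instance]\label{lem:unit}
Put $B=H/(\eta T)-c\one^\top$ and $A=uv^\top-B$, and let $\bar H=\max|H_{ij}|$. Then $\rank(A+B)=1$. If $|A_{ij}|\le1$, both $\Rc$ and $\Rd$ are within $\bar HT^\alpha+9n(1+2\bar H)$ of $TJ^*$.
\end{lemma}

\begin{proof}
The term $c\one^\top$ does not affect the learner. After rescaling time by $T$, the learner therefore plays as in the unit instance. Moreover, $A=c\one^\top+uv^\top-H/(\eta T)$, so $|\Rc-TJ^*|\le\bar H/\eta$. Apply Lemma~\ref{lem:disc} with $b\le2\bar H/(\eta T)$.
\end{proof}

\section{An approximation scheme for bounded dimension}

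\paragraph{Proof idea.}
Although the optimizer may be unable to reverse a move, it can always replay a small fraction of its past actions. Doing so rescales the learner's state, which barely changes the learner's play. Replaying those actions in slightly different proportions corrects small errors. This gives controllability in a norm that depends on the history, and polynomially many norms suffice.

In each norm, we show that a path can be deformed while every logit difference changes by only a small relative amount. The value of a path segment is then nearly determined by coarse information about its endpoints. We tabulate these values by repeatedly doubling the segment length. Errors accumulate over logarithmically many doublings, rather than over all time steps.

\subsection{Statement of the main result}

\begin{theorem}[Approximation scheme]\label{thm:fptas}
Let $A,B\in[-1,1]^{n\times m}$ have effective dimension $d\ge1$, and let $\eps\in(0,1/8]$. A deterministic algorithm computes $\Rc$ to within $\eps T$ in time
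\[
\boxed{\;m^{2^{O(d)}}\left(\frac{n\log(2+\eta T)}{\eps}\right)^{O(d)}\poly(\text{input length}).\;}
\]
It also describes a strategy with reward at least $\Rc-\eps T$, whose action at any given time can be computed within the same bound.
\end{theorem}

By Lemma~\ref{lem:disc}, the result transfers to MWU with an extra error of $O(n\eta+n/T)$ per round.

For the proof, replace each $A_{ij}$ by $(A_{ij}+1)/2$, so that rewards lie in $[0,1]$. Rescale the horizon to one, and write $J^*$ for the resulting optimum. Put $L=\max\{2,\eta T\}$ and
\[
 w_i=\bigl(1,\eta T(BP)_i\bigr)\in\R^{1+m},\qquad Wz=\sum_iz_iw_i,\qquad C=W\R^n_+ .
\]
The $w_i$ span a space $E$ of dimension $D\le d+1$. For $X=(t,h)\in E$, write $t(X)=t$ and $y(X)=\softmax(h)$. A strategy traces the curve $X=Wz$ and earns $\int\dot z^\top Ay(X)$. This integral does not depend on the parametrization. Every logit difference satisfies $|q(w_i)|\le2L$. It suffices to achieve error $O(m\eps)$ and then rescale $\eps$.

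\subsection{Past play supplies controllability}

Let $\zeta$ be the largest power of $1/2$ that is at most $\eps/(nL)$, and put $M=n\log_2(1/\zeta)+1$. A \emph{frame} is a basis of $E$ of the form $(b_iw_i)_{i\in I}$, where each $b_i\in\{\zeta,2\zeta,4\zeta,\dots,1\}$. There are at most $(2M)^D$ frames. Given a frame, let $\|\cdot\|$ be the maximum norm in its coordinates, and define the polytope
\[
 \K=\Bigl\{X:\ \|X\|\le2n,\ \ X-\sum_{i\in I}b_iw_i\in C\Bigr\}.
\]
By construction,
\begin{equation}\label{eq:slack}
 X\in\K,\quad\|e\|\le1\quad\Longrightarrow\quad X+e\in C .
\end{equation}

\begin{definition}
A $\theta$-path of length $\ell$ in a frame is a Lipschitz map $(z,X):[0,\ell]\to\R^n\times E$ such that, almost everywhere,
\[
 \dot z\ge0,\quad\|\dot z\|_1\le1,\quad\|W\dot z\|\le1,\quad
 \|\dot X-W\dot z\|\le\theta,\quad\dist(X,\K)\le\theta .
\]
Its endpoints are $X(0)$ and $X(\ell)$, and its reward is $\int_0^\ell\dot z^\top Ay(X)$.
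\end{definition}

\begin{lemma}[Cutting a strategy]\label{lem:cut}
For every strategy with reward $J$, there is a sequence of at most $M$ $0$-paths of length $n$, each in its own frame and each starting where the previous one ends. Their total reward is at least $J-2\eps$, and their final point satisfies $t(X)\le1+\eps$.
\end{lemma}

\begin{proof}
Replace $z$ by $z+\zeta\one$. Logit differences move by at most $2Ln\zeta\le2\eps$, and the final time increases by $n\zeta\le\eps$. Cut the path whenever a coordinate of $z$ first reaches one of $2\zeta,4\zeta,\dots,1$. On each of the at most $M$ pieces, $z_i\in[b_i,2b_i]$ for fixed dyadic numbers $b_i\in[\zeta,1]$.

Among the vectors $b_iw_i$, choose a basis of maximum volume as the frame. Cramer's rule gives $\|b_iw_i\|\le1$ for all $i$, so $Wz\in\K$ throughout the piece. Parametrize the piece by $\sum_iz_i/b_i$. Its length is then at most $n$, and both speed bounds hold. Extend it to length $n$ with $\dot z=0$.
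\end{proof}

\begin{lemma}[Repair by rescaling]\label{lem:repair}
Let $\theta,\beta>0$ satisfy $M(2\theta n+3\beta)\le\eps$. Consider at most $M$ $\theta$-paths of length $n$, with endpoints $(X_p,X'_p)$ and total reward $U$. Suppose that $(1+3\beta)X_{p+1}-X'_p\in C$ at every junction, and that the last endpoint has $t\le1+3\eps$. Then some strategy earns at least $(1-4\eps)U-16m\eps$.
\end{lemma}

\begin{proof}
Let a scalar $\lambda$ start at $1-4\eps$, grow at rate $2\theta$ along each path, and jump by $3\beta$ at each junction. Then $\lambda\le1-3\eps$ throughout. Along a path, with $e=\dot X-W\dot z$,
\[
 (\lambda X)^{\boldsymbol\cdot}=\lambda W\dot z+2\theta\Bigl(X+\frac{\lambda e}{2\theta}\Bigr).
\]
The last vector in parentheses is within $\theta+\frac12\le1$ of $\K$, so it lies in $C$ by \eqref{eq:slack}. Thus the optimizer can trace $\lambda X$ by playing at the rates $\lambda\dot z$ plus additional nonnegative rates. Choosing the additional rates of least Euclidean norm makes them measurable.

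At a junction, the displacement is
\[
 (\lambda+3\beta)X_{p+1}-\lambda X'_p
 =\lambda\bigl[(1+3\beta)X_{p+1}-X'_p\bigr]+3\beta(1-\lambda)X_{p+1}\in C .
\]
It can be traversed with a constant mixed action, as can the initial segment from $0$. The total time used is at most $(1-3\eps)(1+3\eps)\le1$; fill the remainder with the first action.

All additional play earns nonnegative reward. By Lemma~\ref{lem:soft}(b), $\|y(\lambda X)-y(X)\|_1\le16m\eps$. Since $\int\lambda\|\dot z\|_1\le1$, the bound follows.
\end{proof}

\subsection{Paths can be deformed with small relative error}

In a given frame, two logit differences may be almost parallel. The next lemma has constants that do not depend on such angles.

\begin{lemma}[Deformation]\label{lem:deform}
Let $\Q$ be a set of at most $K$ rational linear functionals on $(\R^k,\|\cdot\|_\infty)$, where $K\ge2$. One can compute a set $\F\supseteq\Q$ in the convex hull of $\pm\Q$ and a number $\Lambda\ge1$, with $|\F|,\Lambda\le K^{2^{O(k)}}$, for which the following holds. Say that $e$ is \emph{$\delta$-small at} $X$ if
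\begin{equation}\label{eq:small}
 |\varphi(e)|\le\delta\bigl(|\varphi(X)|+1\bigr)\qquad\text{for all }\varphi\in\F .
\end{equation}
Let $X:[0,\ell]\to\R^k$ be $c$-Lipschitz. Let $e_0,e_1$ be $\delta$-small at $X(0),X(\ell)$, respectively, with $\|e_1-e_0\|\le\delta c\ell$. Then there is a $\Lambda\delta c$-Lipschitz path $e$ from $e_0$ to $e_1$ such that $e(s)$ is $\delta$-small at $X(s)$ for every $s$.
\end{lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ is trivial, and zero functionals may be ignored.

\emph{A transversal direction.} There is a vector $v=(v',1)$ with $v'\in\{0,\frac1K,\dots,1\}^{k-1}$ and
\begin{equation}\label{eq:transversal}
 |\varphi(v)|\ge\frac{\|\varphi\|_1}{4kK}\qquad\text{for all }\varphi\in\Q .
\end{equation}
Indeed, suppose $|\varphi_i|\ge\|\varphi\|_1/(2k)$ for some $i<k$. Then the inequality fails for at most one of the $K+1$ points on each grid line in direction $i$. If there is no such $i$, then $|\varphi(v)|\ge\|\varphi\|_1/k$ on the whole grid. A union bound gives a suitable $v$, which can be found by enumeration.

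\emph{Elimination.} Put $\pi X=X_{<k}-X_kv'$. Then $X=(\pi X,0)+X_kv$ and $\|\pi X\|\le2\|X\|$. For each pair $\varphi,\varphi'\in\Q$, form
\[
 \psi=\frac{\varphi'(v)\varphi-\varphi(v)\varphi'}{|\varphi(v)|+|\varphi'(v)|}.
\]
These at most $K^2$ functionals vanish on $v$, so they can be viewed as functionals of $\pi X$. Apply the induction hypothesis to them, obtaining $\F'$ and $\Lambda'$. Set $\F=\Q\cup(\F'\circ\pi)$.

\emph{Lifting.} The induction hypothesis for $\pi X$ gives a $2\Lambda'\delta c$-Lipschitz path $e'$ from $\pi e_0$ to $\pi e_1$. We seek $e=(e',0)+av$ with a scalar function $a$. The constraints from $\F'\circ\pi$ already hold. For $\varphi\in\Q$, condition \eqref{eq:small} confines $a$ to the interval with center and radius
\[
 -\frac{\varphi(e',0)}{\varphi(v)}
 \qquad\text{and}\qquad
 \frac{\delta(|\varphi(X)|+1)}{|\varphi(v)|}.
\]
The intervals for $\varphi$ and $\varphi'$ meet exactly when
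\[
 |\psi(e',0)|\le\delta\left(
 \frac{|\varphi'(v)|\,|\varphi(X)|+|\varphi(v)|\,|\varphi'(X)|}{|\varphi(v)|+|\varphi'(v)|}+1\right).
\]
This holds because the right side is at least $\delta(|\psi(X)|+1)$. Pairwise intersecting intervals have a common intersection, say $[a_-(s),a_+(s)]$. By \eqref{eq:transversal}, its endpoints are $4kK(2\Lambda'+1)\delta c$-Lipschitz.

Let $a(s)$ be the median of $a_-(s)$, $a_+(s)$, and the linear interpolation from $(e_0)_k$ to $(e_1)_k$. Since $e_0,e_1$ satisfy \eqref{eq:small}, the path $e$ has the required endpoints. We may take $\Lambda=14kK\Lambda'$. The number of functionals is at most squared at each step, which gives both size bounds.
\end{proof}

\subsection{Doubling the length of a segment}

Put $\xi=\eps/(Mn)$, and let $R$ be the least integer with $2Ln2^{-R}\le\xi$. Define
\[
 \ell_r=n2^{r-R}\quad(0\le r\le R),\qquad\beta=\frac{\xi}{10(R+1)} .
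\]
Fix a frame. Apply Lemma~\ref{lem:deform} to the logit differences together with the $D$ frame coordinates, and set
\[
 \delta=\frac{\beta}{2\Lambda+2n+2+4m}.
\]
Every $\varphi\in\F$ satisfies $|\varphi|\le4nDL$ on $\K$.

At level $r$, consider the pairs $(X,X')\in\K^2$ with $\|X'-X\|\le\ell_r$. Cut this polytope along two families of hyperplanes:
\begin{itemize}
\item those on which $\varphi(X)$ or $\varphi(X')$ equals $\pm((1+\delta)^j-1)$, for $\varphi\in\F$ and an integer $j\ge0$;
\item those on which a coordinate of $X'-X$ is an integer multiple of $\delta\ell_r$.
\end{itemize}
Call the resulting closed pieces \emph{types}, and fix a rational representative $(X_\kappa,X'_\kappa)$ of each type $\kappa$. If two pairs share a type, the difference of their first points is $\delta$-small at either point, and likewise for their second points. In particular, corresponding points are within $\beta$, as are their learner strategies.

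\begin{lemma}[Changing endpoints]\label{lem:move}
Let $\theta\le1$, and suppose a $\theta$-path of length $\ell_r$ and reward $U$ has its endpoints in $\kappa$. Then every pair in $\kappa$ is joined by a $(\theta+\beta)$-path of length $\ell_r$ with reward at least $U-\beta\ell_r$.
\end{lemma}

\begin{proof}
The curve $X$ is $2$-Lipschitz. The required endpoint changes are $\delta$-small and differ by at most $\delta\ell_r$. Let $e$ be given by Lemma~\ref{lem:deform}, and use $(z,X+e)$. We have $\|\dot e\|\le2\Lambda\delta\le\beta$. Since $\F$ contains the coordinates, $\|e\|\le(2n+2)\delta\le\beta$. Since it contains the logit differences, Lemma~\ref{lem:soft}(b) shows that $y$ changes by at most $4m\delta\le\beta$.
\end{proof}

We now define a table. For a level-$0$ type, choose a rational $\hat y_\kappa$ within $\beta$ of $y(X_\kappa)$ in $\ell_1$, and solve the linear program
\[
 U_0(\kappa)=\max\bigl\{z^\top A\hat y_\kappa:\ (X,X')\in\kappa,\ z\ge0,\ \|z\|_1\le\ell_0,\ Wz=X'-X\bigr\}.
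\]
For higher levels, set
\begin{equation}\label{eq:double}
 U_{r+1}(\kappa)=\max\bigl\{U_r(\kappa_1)+U_r(\kappa_2)\bigr\}.
\end{equation}
Here the maximum is over those $\kappa_1,\kappa_2$ for which some points $X,Y,X'$ satisfy $(X,Y)\in\kappa_1$, $(Y,X')\in\kappa_2$, and $(X,X')\in\kappa$. This is a linear feasibility test. Empty maxima equal $-\infty$.

\begin{proposition}[Accuracy of the table]\label{prop:table}
Let $\kappa$ be a type at level $r$.
\begin{enumerate}
\item[(a)] Every $0$-path of length $\ell_r$ with endpoints in $\kappa$ earns at most $U_r(\kappa)+2\xi\ell_r$.
\item[(b)] If $U_r(\kappa)$ is finite, every pair in $\kappa$ is joined by an $(r+1)\beta$-path of length $\ell_r$ with reward at least $U_r(\kappa)-(2\xi+(r+1)\beta)\ell_r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Along a $0$-path of length $\ell_0$, logit differences change by at most $2L\ell_0\le\xi$. If its endpoints lie in $\kappa$, then $y$ stays within $\xi+2\beta\le2\xi$ of $\hat y_\kappa$. This proves (a) for $r=0$. An optimal solution of the linear program defines a straight $0$-path, because $\K$ is convex. Applying Lemma~\ref{lem:move} to it proves (b) for $r=0$.

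For the inductive step of (a), cut the path in half. For (b), take points $X,Y,X'$ witnessing the maximum in \eqref{eq:double}. Join $X$ to $Y$ and $Y$ to $X'$ by induction, concatenate, and apply Lemma~\ref{lem:move} once more.
\end{proof}

\subsection{Completing the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Form a directed graph whose nodes are the level-$R$ types of all frames, with weights $U_R(\kappa)$. Draw an edge $\kappa\to\kappa'$ when $(1+3\beta)X_{\kappa'}-X'_\kappa\in C$. Let $U$ be the largest weight of a walk that has at most $M$ nodes and ends at a node with $t(X'_\kappa)\le1+3\eps$. The algorithm computes $U$ by dynamic programming.

\emph{Accuracy.} Cut any strategy as in Lemma~\ref{lem:cut}, and assign a type to each piece. Let $Y$ be the junction between consecutive types $\kappa,\kappa'$. Applying \eqref{eq:slack} in their two frames gives
\[
 (1+\beta)Y-X'_\kappa\in C,\qquad X_{\kappa'}-(1-\beta)Y\in C .
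\]
Since $(1+3\beta)(1-\beta)\ge1+\beta$, there is an edge $\kappa\to\kappa'$. The first inclusion, applied at the final point, gives $t(X'_\kappa)\le(1+\beta)(1+\eps)\le1+3\eps$. Proposition~\ref{prop:table}(a) now yields $U\ge J^*-4\eps$.

Conversely, apply Proposition~\ref{prop:table}(b) to the representatives along an optimal walk. This gives $\theta$-paths with $\theta=\xi/10$ and total reward at least $U-3\eps$. We have $M(2\theta n+3\beta)\le\eps$, so Lemma~\ref{lem:repair} produces a strategy earning at least $(1-4\eps)(U-3\eps)-16m\eps$. As $J^*\le1$, both $U$ and the reward of this strategy are within $O(m\eps)$ of $J^*$.

\emph{Running time.} The types at one level come from $O(|\F|\,\delta^{-1}\log(nDL))$ hyperplanes in dimension $2D$. Their number is at most this quantity to the power $O(D)$, and they can be enumerated by linear programming. We have $|\F|,\Lambda\le m^{2^{O(d)}}$, while $M$, $R$, and $1/\delta$ are polynomial in $n,m,\Lambda,\log L,1/\eps$. Each of the $D$ elimination steps multiplies bit lengths by at most $\poly(D)$, apart from the bits of the grid. The stated bound follows.

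\emph{The strategy.} The repaired curve can be evaluated at any rational parameter. Descend through \eqref{eq:double} to a straight segment, and then apply at most $R+1$ deformations, each given by the pointwise median formulas of Lemma~\ref{lem:deform}. Let $N=\lceil L/\eps\rceil$. By binary search, find points $Y_j$ on the curve with $|t(Y_j)-j/N|\le1/(4N)$, taking $Y_0,Y_N$ to be its endpoints. Between times $t(Y_j)$ and $t(Y_{j+1})$, play the constant mixed action proportional to a solution of
\[
 \max\{z^\top A\hat y_j:\ z\ge0,\ Wz=Y_{j+1}-Y_j\},
\]
where $\hat y_j$ is a rational $\eps$-approximation of $y(Y_j)$. Logit differences move by $O(\eps)$ on each interval, so this loses $O(\eps)$ in total. Each interval can be computed separately.
\end{proof}

\section{NP-hardness for three learner actions}

\paragraph{Proof idea.}
Three actions give two state coordinates, a clock $\tau$ and a displacement $s$. Near the uniform distribution, the probability of the first action measures the single quantity $\tau-\nu^2s^2$. Its linear part forces the optimizer through $N$ stages in order. Its quadratic part rewards committing to one direction of motion in each stage. The two directions take different amounts of time, so committing in every stage and finishing on time requires solving \textsc{Partition}.

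\subsection{Statement of the result}

\begin{theorem}[Three actions suffice]\label{thm:three}
For every fixed $c>0$, it is NP-hard to approximate $\Rc$ or $\Rd$ within $T^{1-c}$ on games $A,B\in[-1,1]^{n\times3}$ in which $A+B$ has exactly one nonzero column.
\end{theorem}

In particular, the additive-$1/10$ problem of \cite{Overman} is NP-hard for $m=3$. The horizon in our reduction is exponentially large. Theorem~\ref{thm:fptas} shows that this is necessary in continuous time, unless $\mathsf P=\mathsf{NP}$.

\subsection{The reduction}

An instance of \textsc{Partition} consists of positive integers $p_1,\dots,p_N$. It is NP-complete to decide whether $\sum_k\sigma_kp_k=0$ for some signs $\sigma_k$ \cite{Karp}. Put $S=\sum_kp_k$, $\gamma=1/(32S^2)$, and $Q=64N/\gamma$. Define
\begin{gather*}
 L_k=\frac{Q^{-2k}}{\sum_{j=1}^NQ^{-2j}},\qquad L=L_N,\qquad a_k=Q^{k-N},\\
 \theta_k=\frac{Lp_k}{2SL_k},\qquad\mu_k=2-\frac kN,\qquad\nu=\frac{\gamma L^4}{2560N}.
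\end{gather*}
Note that $a_k^2L_k=L$ and $\theta_k\le\frac12$. Divide $[0,1]$ into consecutive intervals $I_k$ of lengths $L_k$. Let $F$ be continuous, with $F(1)=0$ and slope $-\mu_k$ on $I_k$, and continue its last piece beyond $1$. This function is convex, so $F=\max_k\ell_k$, where $\ell_k$ is its $k$th affine piece.

We first analyze an idealized problem with horizon one and initial state $(\tau,s)=(0,0)$. There are $2N$ actions $(k,\sigma)$, with $\sigma=\pm1$. Per unit increase of $\tau$, action $(k,\sigma)$
\[
 \text{uses time }1+\sigma\theta_k,\qquad
 \text{changes $s$ by }\sigma a_k/L_k,\qquad
 \text{earns }\ell_k(\tau-\nu^2s^2).
\]
Every strategy ends at a clock value $\tau^*\in[\frac23,2]$ and satisfies $|s|\le2/L$.

Let $\pi_{k\sigma}(\tau)$ be the share of clock progress due to $(k,\sigma)$, and put $\pi_k=\pi_{k+}+\pi_{k-}$. With $V_0=\int_0^1F$, the reward is $V_0-\mathrm{loss}+\nu^2\,\mathrm{bonus}$, where
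\[
 \mathrm{loss}=\int_{\tau^*}^1F\dd\tau+\int_0^{\tau^*}\sum_k\pi_k(F-\ell_k)\dd\tau,
 \qquad
 \mathrm{bonus}=\int_0^{\tau^*}\sum_k\pi_k\mu_ks^2\dd\tau .
\]
Both terms of the loss are nonnegative.

\subsection{Good strategies follow the clock}

Measure departure from the intended schedule by
\[
 \Delta=|\tau^*-1|+\sum_k\int_{[0,\min\{\tau^*,1\}]\setminus I_k}\pi_k\dd\tau .
\]

\begin{lemma}[Schedule bound]\label{lem:schedule}
A strategy earning at least $V_0$ has $\Delta\le\gamma L^3/128$.
\end{lemma}

\begin{proof}
The bonus is at most $16/L^2$. Hence $\mathrm{loss}\le\omega^2$, where $\omega=4\nu/L$. The first term of the loss is at least $(\tau^*-1)^2/2$, so $|\tau^*-1|\le2\omega$.

The slopes of $F$ differ by at least $1/N$, so $F-\ell_k\ge\dist(\cdot,I_k)/N$ on $[0,1]$. The total mass played at distance more than $\omega$ from its own interval is therefore at most $N\omega$. The remaining misplaced mass is at most $2N\omega$. Thus $\Delta\le5N\omega=\gamma L^3/128$.
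\end{proof}

\subsection{The quadratic term selects a partition}

\begin{proposition}[Value gap]\label{prop:gap}
Let $\mu=\sum_k\mu_k$. If a partition exists, the idealized value is at least $V_0+\nu^2L(\mu/3-\gamma/8)$. Otherwise it is at most $V_0+\nu^2L(\mu/3-3\gamma/4)$.
\end{proposition}

\begin{proof}
For a measurable $\sigma:[0,1]\to[-1,1]$, let $\tilde s$ start at zero and have slope $\sigma a_k/L_k$ on $I_k$. Let $\bar\sigma_k$ be the mean of $\sigma$ on $I_k$. After rescaling $I_k$ to $[0,1]$, we can write
\[
 \tilde s=a_k(b_k+\phi_k),\qquad |b_k|\le\sum_{j<k}a_j/a_k\le2/Q,
\]
where $b_k$ is constant and $\phi_k$ is $1$-Lipschitz with $\phi_k(0)=0$ and $\phi_k(1)=\bar\sigma_k$. Since $a_k^2L_k=L$,
\begin{equation}\label{eq:separate}
 \left|\sum_k\mu_k\int_{I_k}\tilde s^2-L\sum_k\mu_k\int_0^1\phi_k^2\right|
 \le\frac{8NL}{Q}=\frac{\gamma L}{8}.
\end{equation}
Also $|\phi_k(r)|\le\min\{r,(1+|\bar\sigma_k|)/2\}$, which gives
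\begin{equation}\label{eq:commit}
 \int_0^1\phi_k^2\le\frac13-\frac{(1-|\bar\sigma_k|)^2}{8}.
\end{equation}

If $(\sigma_k)$ is a partition, play $(k,\sigma_k)$ throughout $I_k$. This takes time $1+\frac L{2S}\sum_k\sigma_kp_k=1$. The loss is zero and every $\int\phi_k^2$ equals $1/3$, so \eqref{eq:separate} proves the lower bound.

Now suppose there is no partition. We need only consider strategies earning at least $V_0$. Put $\sigma=\pi_{k+}-\pi_{k-}$ on $I_k\cap[0,\tau^*]$, and $\sigma=0$ after $\tau^*$. Then $|s-\tilde s|\le\Delta/L$ on $[0,\min\{\tau^*,1\}]$, and both functions are bounded by $2/L$. Replacing $s$ by $\tilde s$ in the correctly scheduled part changes the bonus by at most $8\Delta/L^2$. All other play contributes at most $8\Delta/L^2$. By Lemma~\ref{lem:schedule},
\begin{equation}\label{eq:bonus}
 \mathrm{bonus}\le\sum_k\mu_k\int_{I_k}\tilde s^2+\frac{\gamma L}{8}.
\end{equation}
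The time constraint reads $1=\tau^*+\sum_k\theta_k\int_0^{\tau^*}(\pi_{k+}-\pi_{k-})$. The correctly scheduled part of the sum is $\frac L{2S}\sum_kp_k\bar\sigma_k$, so
\[
 \Bigl|\sum_kp_k\bar\sigma_k\Bigr|\le\frac{3S\Delta}{L}<\frac12 .
\]
Some $k$ must satisfy $1-|\bar\sigma_k|\ge1/(2S)$. Otherwise, rounding every $\bar\sigma_k$ to its sign would give an integer sum of absolute value less than one, and hence a partition. For this $k$, \eqref{eq:commit} is at most $1/3-\gamma$. Combining this with \eqref{eq:separate} and \eqref{eq:bonus} proves the upper bound.
\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Put $\rho=\nu^2L\gamma/8$, and give the learner the logits
\[
 \bigl(\rho^2\tau/2,\ \ \rho\nu s,\ \ -\rho\nu s\bigr).
\]
These are linear in cumulative play, so they define a rational matrix $H$. The first action has probability
\[
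 y_1=\psi\bigl(\rho^2\tau/2-\log\cosh(\rho\nu s)\bigr),\qquad\psi(r)=\frac1{1+2e^{-r}} .
\]
Since $0\le\tau\le2$ and $|\nu s|\le1$, the argument of $\psi$ has absolute value at most $\rho^2$. Use $\psi(0)=\frac13$, $\psi'(0)=\frac29$, $|\psi''|\le\frac1{10}$, and $|\log\cosh b-b^2/2|\le b^4/12$. For $G=9(y_1-\frac13)/\rho^2$, these give
\[
\boxed{\;|G-(\tau-\nu^2s^2)|\le\rho^2 .\;}
\]
Let action $(k,\sigma)$ earn $\ell_k(G)/(1+\sigma\theta_k)$ per unit time. This is a nonconstant affine function of $y_1$, so we have a unit instance with $v=(1,0,0)$. Every strategy earns within $4\rho^2\le\nu^2L\gamma/16$ of its idealized reward. By Proposition~\ref{prop:gap}, the two cases remain separated by at least $\nu^2L\gamma/2$, around a known rational threshold.

Scale the rewards so that $|c_i|+|u_i|\le\frac12$. All data have polynomial bit length, and the gap is at least $2^{-\poly}$. Apply Lemma~\ref{lem:unit} with a sufficiently large $T$ of polynomial bit length. Then payoffs lie in $[-1,1]$, and the error in that lemma together with the allowed approximation error is less than half the gap in total reward. An approximation algorithm would therefore decide \textsc{Partition}.
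\end{proof}

\section{The exponent must grow with the dimension}

\paragraph{Proof idea.}
The optimizer stores $k$ vertices of a graph in slowly moving coordinates. A fast coordinate $s$ sweeps through $k$ tests, where test $i$ asks whether the $i$th vertex is adjacent to all the others. A second coordinate $p$ determines which direction of motion is rewarded. Reversing $p$ takes time, so the optimizer profits only from long sweeps on which many tests succeed.

\subsection{Statement of the result}

\begin{theorem}[Parameterized hardness]\label{thm:w1}
Fix $\eps\in(0,\frac12)$. Unless $\mathsf{FPT}=\mathsf W[1]$, there is no computable $f$ and algorithm with running time $f(n)\poly(m,T,\text{input length})$ that distinguishes
\[
 \Rc\ge(1-\eps)T\qquad\text{from}\qquad\Rc\le\eps T
\]
on rank-one games with payoffs in $[-1,1]$. The same holds for $\Rd$, and with $d$ in place of $n$.
\end{theorem}

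The reward of a given action sequence can be approximated in polynomial time. The theorem therefore also rules out finding a near-optimal sequence against MWU within this time bound.

We use Lin's theorem \cite{Lin}: for every constant $C\ge1$, unless $\mathsf{FPT}=\mathsf W[1]$, no algorithm running in time $f(k)\poly(|G|)$ distinguishes $\omega(G)\ge k$ from $\omega(G)<k/C$. Here $\omega(G)$ is the clique number.

\subsection{The reduction}

Let $G$ have vertex set $[N]$, with $2\le k\le N$. We may assume that $1/\eps$ is an integer at least $10$, and we lose constant factors in $\eps$. Set
\[
 F=\frac{9kN^3}{\eps},\qquad M=\frac{30kN}{\eps},\qquad S=\frac{2MFk}{\eps},\qquad\kappa=\frac2{\eps^2k}.
\]
We describe an instance with horizon $S$ and $c=0$. Its state $(\xi_0,(\xi_i,\xi'_i)_{i\in[k]},s,p)$ starts at zero. There are $n=2k+5$ actions, each moving one coordinate:
\begin{itemize}
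\item one increases $\xi_0$ at rate $1/(\eps S)$, with $u=0$;
\item one for each $\xi_i$ and each $\xi'_i$ increases it at rate $2kN^2/(\eps S)$, with $u=0$;
\item two move $p$ at rates $\pm\kappa$, with $u=0$;
\item two move $s$ at rates $\pm1$, with $u=\pm1$, respectively.
\end{itemize}
Define
\[
 f_{iw}=\xi'_i-2w\xi_i+w^2\xi_0,\qquad\Gamma_i=kF(2is-i^2\xi_0).
\]
Introduce the following labels and scores.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Label & Range & Score\\
\midrule
$(i,w)$, called \emph{good} & $i\in[k]$, $w\in[N]$ & $\Gamma_i-f_{iw}$\\
$(i,\bot)$ & $0\le i\le k+1$ & $\Gamma_i-\xi_0/3$\\
$(i,w,j,w')$ & $i\ne j$ in $[k]$; $w,w'$ equal or nonadjacent & $\Gamma_i-f_{iw}-f_{jw'}+2\xi_0/3$\\
\bottomrule
\end{tabular}
\end{center}
There are at most $4N^4$ labels. Each gives two learner actions, with logits $M\cdot\text{score}\pm p$. Their entries in $v$ are $\pm1$ if the label is good, and zero otherwise. If $\chi(s,\xi)$ is the total probability of good labels, the reward is
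\begin{equation}\label{eq:circulation}
 \int_0^S\chi(s,\xi)\tanh(p)\,\dot s\dd t .
\end{equation}
Always $0\le\xi_0\le1/\eps$. The part of each score other than $\Gamma_i$ changes at rate at most $F/S$, and so is bounded by $F$ in absolute value.

\subsection{A clique gives nearly full reward}

\begin{lemma}[Completeness]\label{lem:yes}
If $\omega(G)\ge k$, some strategy has average reward at least $1-6\eps$.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_k$ be a clique. In time at most $2\eps S$, set $\xi_0=1$, $\xi_i=w_i$, and $\xi'_i=w_i^2$. Then $f_{iw}=(w-w_i)^2$. The good label $(i,w_i)$ has score $\Gamma_i$, while every label with first index $i$ that is not good has score at most $\Gamma_i-\frac13$. For $s\in[\frac12,k+\frac12]$, the largest $\Gamma_i$ is attained at some $i\in[k]$. Hence $\chi\ge1-4N^4e^{-M/3}\ge1-\eps$ on this interval.

Now repeatedly traverse the boundary of the rectangle $[\frac12,k+\frac12]\times[-1/\eps,1/\eps]$ in the $(s,p)$ plane, increasing $s$ when $p>0$. A circuit takes time $2k(1+\eps)$ and earns at least $2k(1-\eps)^2$. Initial positioning and the last incomplete circuit take time at most $4k\le\eps S$ and can be done with nonnegative reward. The average is at least $(1-3\eps)^2$.
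\end{proof}

\subsection{Few tests succeed without a large clique}

\begin{lemma}[Total success]\label{lem:mass}
For every reachable $\xi$, we have $\int_\R\chi(s,\xi)\dd s\le2\omega(G)/\eps$.
\end{lemma}

\begin{proof}
Let $\chi_i$ be the probability of good labels with first index $i$. Let $I_i$ be the interval of length $\xi_0+2/k$ centered at $i\xi_0$. For $s\notin I_i$, one of the labels $(i\pm1,\bot)$ exceeds every $(i,w)$ in score by at least $2kF\dist(s,I_i)$. Therefore
\[
 \int_{\R\setminus I_i}\chi_i\dd s\le\frac{N}{MkF}\le\frac1k,
 \qquad\int_\R\chi_i\dd s\le\xi_0+\frac3k .
\]
If $\xi_0\le1/k$, the total is at most $4$, and we are done.

Otherwise, say that $(i,w)$ \emph{passes} if $f_{iw}\le\frac{13}{30}\xi_0$ and $f_{jw'}\ge\frac{17}{30}\xi_0$ for every label $(i,w,j,w')$. Two passing pairs with different first indices must name adjacent vertices. Thus at most $\omega(G)$ indices have a passing pair, and each contributes at most $1/\eps+3$.

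A pair that does not pass is exceeded in score by at least $\xi_0/10$, either by $(i,\bot)$ or by some $(i,w,j,w')$. For an index with no passing pair, it follows that $\chi_i\le Ne^{-M/(10k)}\le\eps/k$. Such an index contributes at most $(\eps/k)(1/\eps+2)+1/k\le3/k$. The total is at most $\omega(G)(1/\eps+3)+3\le2\omega(G)/\eps$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
Every strategy has average reward at most $2\eps+8\omega(G)/(\eps^3k)$.
\end{lemma}

\begin{proof}
Put $Z=2\omega(G)/\eps$ and $\Xi(s,\xi)=\int_{-\infty}^s\chi(s',\xi)\dd s'\in[0,Z]$. We first bound the rate at which changes in $\xi$ alter $\Xi$.

Treat the occurrence of $\xi_0$ inside the $\Gamma_i$ separately from the other parts of the scores. Those other parts change logit differences at rate at most $2MF/S$. They therefore change $\chi$ at rate at most $(2MF/S)\chi$, and change $\Xi$ at rate at most $2MFZ/S=\eps Z/k$.

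For the $\Gamma_i$, let $\iota$ be the first index of a label drawn from the learner's distribution, and let $\iota'$ be an independent copy. The derivative of $\chi$ with respect to this occurrence of $\xi_0$ is $-MkF$ times the covariance of $\iota^2$ with the indicator of a good label. Since the indices are integers in $[0,k+1]$, its absolute value is at most
\[
 \tfrac12MkF\,\mathbb E|\iota^2-\iota'^2|
 \le(k+1)MkF\,\mathbb E(\iota-\iota')^2
 =(k+1)\,\partial_s\mathbb E\iota .
\]
The integral of this bound over $s$ is at most $(k+1)^2$. Its contribution to the rate of change of $\Xi$ is thus at most $(k+1)^2/(\eps S)\le\eps$.

Consequently $|\dot\Xi-\chi\dot s|\le\eps+\eps Z/k$. Integrating \eqref{eq:circulation} by parts, and using $|\dot p|\le\kappa$, bounds the average reward by
\[
 \eps+\frac{\eps Z}{k}+\frac{2Z}{S}+\kappa Z\le\eps+\frac{4Z}{\eps^2k},
\]
which implies the claim.
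\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
Use Lin's theorem with $C=8/\eps^4$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the optimal average reward is at least $1-6\eps$ in one case and at most $3\eps$ in the other. Rescale time to obtain a unit instance, whose entries are bounded by $\poly(N/\eps)$, and multiply $u$ by $1-\eps$. For a suitable $T=\poly(N/\eps)$, Lemma~\ref{lem:unit} gives a rank-one game with payoffs in $[-1,1]$ and error at most $\eps T$. Its value is at least $(1-8\eps)T$ or at most $4\eps T$, respectively. Since $d\le n=2k+5$, rescaling $\eps$ completes the proof.
\end{proof}

\section{Discussion and open questions}

For planning against Replicator Dynamics from the uniform state, with $T$ in binary, the picture is now as follows.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Effective dimension & Constant additive error & Error $\eps T$\\
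\midrule
$d\le1$ & Polynomial time & Polynomial time\\
Fixed $d\ge2$ & NP-hard, already for $m=3$ & Polynomial in input length and $1/\eps$\\
$d$ as a parameter & NP-hard, already for $m=3$ & W[1]-hard, even for polynomial $T$\\
\bottomrule
\end{tabular}
\end{center}
Each row refers to games of effective dimension at most $d$. The algorithms allow arbitrary rank, and the lower bounds hold at rank one. This supports Overman's suggestion that dimension matters more than rank, and it shows how far that suggestion goes.

We leave three questions open.
\begin{enumerate}
\item For constant $\eps$, can one plan in time $f(m)\poly(n,T)$? Theorem~\ref{thm:w1} uses many learner actions and does not exclude this.
\item Can the factor $m^{2^{O(d)}}$ in Theorem~\ref{thm:fptas} be reduced to $m^{O(d)}$?
\item Does the approximation scheme extend to MWU with a constant learning rate? In that regime the error in Lemma~\ref{lem:disc} is linear in $T$.
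\end{enumerate}

\appendix
\section{Appendix}

This appendix shows that the three actions in Theorem~\ref{thm:three} cannot be reduced to two in continuous time, unless $\mathsf P=\mathsf{NP}$.

\begin{theorem}[One-dimensional learners]\label{thm:one}
If $d\le1$, then $\Rc$ can be computed to within $\eps$ in time polynomial in the input length and $\log(1/\eps)$.
\end{theorem}

If $d=0$, the learner never moves. Otherwise write $BP=gw^\top$ with rational $g,w$. The state is $r=g^\top z\in[-R,R]$, where $R=T\|g\|_\infty$. Action $i$ has velocity $g_i$ and reward rate $\rho_i(r)=(A\softmax(\eta rw))_i$.

Below, ``polynomial'' refers to the input length and $\log(1/\eps)$. A quantity is \emph{moderate} if it is at most $2^{\poly}$ in absolute value. An error is \emph{negligible} if it can be made smaller than any prescribed $2^{-\poly}$.

We use two standard facts about polynomials with rational coefficients, given densely, in a fixed number of variables \cite{Collins,Basu}. A cylindrical algebraic decomposition, with formulas describing its cells, can be computed in polynomial time. First-order sentences over the reals built from such polynomials can be decided in polynomial time.

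\subsection{Polynomial approximation of the reward rates}

Let $I$ be a rational interval. Suppose a function is holomorphic and moderate on the disc of radius $4|I|$ about the midpoint of $I$, and can be evaluated efficiently on $I$. Interpolation at polynomially many equally spaced points then approximates it on $I$ with negligible error. Indeed, Cauchy's estimate bounds the remainder for $N$ points by $3^{-N}$ times the supremum on the disc.

Choose a sufficiently large polynomially bounded integer $b$. Cut $[-R,R]$ wherever a nonconstant logit difference equals a multiple of $1/8$ in $[-b,b]$. On each piece, subtract the logit that is largest at the midpoint. Every other logit either stays at most $-b$ and can be dropped with negligible error, or varies by at most $1/8$. On the corresponding disc, the retained logits have real part at most $1/2$ and imaginary part in $[-\frac12,\frac12]$. The softmax denominator therefore has real part at least one, and interpolation applies.

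After affine corrections on each piece, we may thus assume that the $\rho_i$ are continuous piecewise polynomials with a description of polynomial size.

\subsection{Three monotone legs suffice}

A \emph{route} $p=(p_1,p_2,p_3)\in[-R,R]^3$ consists of the monotone legs $0\to p_1\to p_2\to p_3$. Each nontrivial leg must go in an available direction. Let $t_{\min}$ and $t_{\max}$ be the travel times using the fastest and the slowest moving actions. Say that \emph{waiting is possible} if $g^\top x=0$ for some $x\in\Delta_n$. The route is \emph{feasible} if $t_{\min}\le T$ and either waiting is possible or $T\le t_{\max}$.

Let $D(p)$ be the maximum of $\sum_ix_i\rho_i(r)$ over points $r$ of the route and mixed actions with $g^\top x=0$. It is $-\infty$ if waiting is impossible. Define
\[
 f^\pm_\lambda(r)=\max_{i:\ \pm g_i>0}\frac{\rho_i(r)-\lambda}{|g_i|}.
\]
Let $I_\lambda(p)$ be the sum of the unsigned integrals of $f^+_\lambda$ over the rising legs and of $f^-_\lambda$ over the falling legs.

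\begin{lemma}[Value formula]\label{lem:route}
The optimal reward equals
\begin{equation}\label{eq:route}
 \sup_{p\ \mathrm{feasible}}\ \inf_{\lambda\ge D(p)}\bigl(\lambda T+I_\lambda(p)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Given a strategy, let $p_1,p_2$ be its two extreme states in the order visited, and let $p_3$ be its final state. This route is feasible. For $\lambda\ge D(p)$, every action satisfies $\rho_i-\lambda\le g_if^+_\lambda$ along the route, provided a rising action exists. For $g_i\ge0$ this is immediate. For $g_i<0$, mix $i$ with a maximizing rising action to obtain velocity zero. Similarly, $\rho_i-\lambda\le-g_if^-_\lambda$ if a falling action exists. Integrate the appropriate inequality over each of the three time intervals and use the chain rule. The reward is at most $\lambda T+I_\lambda(p)$.

Conversely, fix a feasible route. At each point of a leg, choose the fractions of distance covered by the actions moving in that direction. Any measurable choice is realized by a mixed strategy, with weights proportional to those fractions divided by $|g_i|$. Time and reward are linear in the fractions. The attainable pairs (time, reward) therefore form a convex set, which is compact by weak-* compactness. On this set, the maximum of $\text{reward}-\lambda\cdot\text{time}$ is $I_\lambda(p)$.

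If waiting is possible, it adds the ray $\R_+(1,D(p))$. The resulting set is closed and convex, and it contains a point with time $T$. By convex duality, its largest reward at time $T$ is the infimum in \eqref{eq:route}.
\end{proof}

\subsection{Evaluating the formula}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Choose a moderate $\Lambda\ge\max|\rho_i|$ so large that the maxima defining $f^\pm_\lambda$ use fastest actions for $\lambda\ge\Lambda$ and slowest actions for $\lambda\le-\Lambda$. On these rays the objective in \eqref{eq:route} is affine, with slopes $T-t_{\min}$ and $T-t_{\max}$, respectively. The first slope is nonnegative. The second is nonpositive unless waiting is possible, in which case $D(p)\ge-\Lambda$. We may therefore restrict $\lambda$ to $[-\Lambda,\Lambda+1]$.

The quantity $I_\lambda(p)$ is a signed sum of at most six values of
\[
 F^\pm(\lambda,r)=\int_{-R}^rf^\pm_\lambda(s)\dd s .
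\]
On each polynomial piece, two actions tie either on a polynomial graph $\lambda=P_{ij}(r)$ or on the zero set of a polynomial in $r$. Compute a cylindrical decomposition over the $\lambda$-axis adapted to these sets and to the breakpoints. On each two-dimensional cell, and on the sections bounding it,
\[
 F^\pm(\lambda,r)=Q(\lambda,r)+G(\lambda).
\]
Here $Q$ is a rational polynomial. The function $G$ is a sum of polynomially many polynomial expressions in $\lambda$ and a section $r(\lambda)$. Each section is constant or is a branch of some $P_{ij}^{-1}$.

Let $Z$ consist of the division points on the $\lambda$-axis and the real parts of the complex critical values of the nonconstant $P_{ij}$. Delete neighborhoods of $Z$ of negligible total length. This changes the infimum negligibly: a minimizer in $[-\Lambda,\Lambda]$ can be moved up to the next remaining point, and the objective has a moderate Lipschitz constant in $\lambda$.

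Geometric subdivision covers the remaining set by polynomially many rational intervals $I$, each at distance at least $4|I|$ from $Z$. On the corresponding discs, every branch is holomorphic, and it is moderate by Cauchy's bound on roots. The branches can be evaluated on $I$ by root isolation. Interpolation therefore replaces each $G$ by a piecewise polynomial, with negligible error.

After this replacement, the statement that \eqref{eq:route} exceeds a given rational number is a first-order sentence of polynomial size with a bounded number of variables. Feasibility of $p$ is piecewise linear. The condition $\lambda\ge D(p)$ needs one quantifier over $r$, since it suffices to check zero-velocity mixtures of at most two actions. Deciding these sentences and using binary search gives the value.
\end{proof}

\end{document}
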